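# Exact limits of stochasticity tuning for DDIM-based posterior sampling in linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Posterior-DDIM sampler of Jiao et al. (2026) converges to the Bayesian posterior when the measurement operator has equal nonzero singular values and the stochasticity parameter $\eta_0$ equals 1. In practice, $\eta_0$ is tuned. We determine exactly what tuning can do in the same asymptotic regime. For every bounded prior, the mean squared error at $\eta_0=\eta>0$, divided by the Bayes risk, equals
$$1+\int_0^1\frac{\eta}{1-w+w\eta^2}\,\nu(\mathrm dw)$$
for some probability measure $\nu$. Our main result is the converse: every such curve is approximated arbitrarily well by an inpainting problem with one missing pixel. In particular, the worst-case ratio is exactly $1+\max\{\eta,1/\eta\}$. The same construction shows that the attainable pairs of bias and standard deviation fill an explicit half-disc. An unobserved direction is necessary for these examples. Along observed directions, every $\eta_0\in[0,1]$, including deterministic DDIM, is at least as accurate as exact posterior sampling, for every bounded prior and in every dimension.

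**Keywords:** diffusion models; linear inverse problems; DDIM; lower bounds; calibration

## 1 Introduction

A pre-trained diffusion model can serve as the prior in a Bayesian inverse problem (Kawar et al., 2022). Samplers built for this purpose usually have a parameter that sets how much fresh noise each step injects. In unconditional generation with exact scores and small steps, this parameter does not affect the output law (Song et al., 2021; Karras et al., 2022). In an inverse problem it changes the joint law of the output and the signal, and hence the reconstruction error.

### 1.1 Motivation: tuning a consistent sampler

Consider the model
$$Y=AX_0+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\tag{1}$$
where $X_0\in\mathbb R^d$ is bounded and $\sigma>0$. Posterior-DDIM (Jiao et al., 2026) updates each singular direction of $A$ separately. It uses stochasticity $\eta_0$ along observed directions and $\eta_1$ along the kernel of $A$.

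Theorem 1 of that paper proves posterior consistency when the nonzero singular values of $A$ are equal, $\eta_0=1$, and $\eta_1$ diverges at a suitable rate. Its Tables 1 and 2 study inpainting and super-resolution, both of which satisfy the condition on $A$. There, PSNR falls steadily as $\eta_0$ runs through $0,\,0.5,\,1,\,2$, so the best value in the experiments is not the one the theorem covers.

This raises two questions. How much of the consistency theorem survives when $\eta_0\ne1$? Which features of the observed dependence on $\eta_0$ hold for all priors?

### 1.2 An overview of our contributions

Write $\eta=\eta_0$.

- **Risk curves (Theorem 1).** We characterize, up to approximation, all functions that arise as the risk of Posterior-DDIM relative to the Bayes risk. They include $1+1/\eta$, which reverses the ordering seen in the experiments.
- **Calibration (Theorem 2).** Every posterior expectation is reproduced to within $|1-\eta|/(2\sqrt\eta)$ posterior standard deviations, in root mean square over $Y$. The constant is optimal, and we find the exact joint range of bias and spread.
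- **Observed directions (Theorem 3).** Here the worst-case risk ratio is $\max\{2,1+\eta\}$, also at $\eta=0$.

The main tool is a family of priors on which isotropic diffusion imitates a prescribed sequence of anisotropic noising steps in the plane, for all values of $\eta$ at once.

### 1.3 Related work

Exact posterior sampling has twice the Bayes risk (Blau and Michaeli, 2018). Freirich et al. (2021) used optimal transport to describe the best estimator whose output has the prior law.

The closest earlier work is by Theis et al. (2022), who compared deterministic and stochastic diffusion denoising. For smooth priors, they showed that the deterministic flow halves the error as the noise vanishes. They also showed that it is optimal among estimators with the prior law when the prior is a rotated product. Theorem 3 compares the two samplers at every noise level, without smoothness or product structure.

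Wang et al. (2025) and Zilberstein et al. (2026) proved optimality of other tunable denoisers in Gaussian models. Li and Chen (2024) studied which features of a mixture survive noising followed by the reverse SDE. The hardness results of Gupta et al. (2024), Bruna and Han (2024) and Moitra et al. (2026) concern running time, whereas our examples persist with unlimited steps.

Several ideas are borrowed from other areas. Analytic continuation in a diffusivity parameter comes from homogenization (Golden and Papanicolaou, 1983; Avellaneda and Majda, 1991). The two halves of Theorem 1 parallel Brune's (1931) characterization of passive impedances. Kim and Milman (2012) controlled heat-flow maps through Hessian bounds, and Tanana (2021) used noncommuting Gaussian covariances to separate such maps from optimal transport.

## 2 Preliminaries

Throughout, the prior has bounded support, the scores are exact, and $A$ has rank $r\ge1$ with all nonzero singular values equal.

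**Normalization.** Rotate to the singular basis, rescale, and discard the part of $Y$ orthogonal to the range of $A$. Then (1) becomes
$$X_0=(X_0^{\mathsf s},X_0^{\mathsf c})\in\mathbb R^r\times\mathbb R^{d-r},\qquad Y=X_0^{\mathsf s}+\mathcal N(0,I_r).$$
Divide each diffusion state by its signal coefficient and use the noise variance as time. Thus $X_t=X_0+B_t$ for a Brownian motion $B$.

Let $\mu_t(x)=\mathbb E[X_0\mid X_t=x]$. Let $p$ be the law of $X_0^{\mathsf s}$, and put $p_t=p*\mathcal N(0,tI_r)$ and $s_t=\nabla\log p_t$. Tweedie's formulas give
$$\bar\mu_t(x):=\mathbb E[X_0^{\mathsf s}\mid X_t^{\mathsf s}=x]=x+ts_t(x),\qquad \nabla\bar\mu_t(x)=t^{-1}\operatorname{Cov}(X_0^{\mathsf s}\mid X_t^{\mathsf s}=x).$$
For $t$ bounded away from zero, $\mu_t$, $\bar\mu_t$ and their spatial derivatives of each order are bounded.

**The sampler.** Take times $t_0>\dots>t_M$ with $t_0>1>t_M$. Let $\delta$ bound the steps $\delta_i=\frac12\log(t_i/t_{i+1})$. The DDIM update with parameter $\eta$ is
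$$x_{i+1}=\mu_{t_i}(x_i)+c_ie^{-\delta_i}\big(x_i-\mu_{t_i}(x_i)\big)+\sqrt{t_{i+1}(1-c_i^2)}\,Z_i,\qquad c_i^2=1-\eta(1-e^{-2\delta_i}),\tag{2}$$
where the $Z_i$ are independent standard Gaussian vectors.

Posterior-DDIM applies (2) with parameter $\eta_1$ to the unobserved block. The initial value $x_0^{\mathsf c}/\sqrt{t_0}$ is a centered Gaussian of bounded variance. In the observed block, the sampler sets $x_i^{\mathsf s}=Y+\sqrt{t_i-1}\,Z$ while $t_i>1$, for a standard Gaussian $Z$. Afterwards it applies (2) with parameter $\eta_0$. The output $\widehat X_{t_M}$ is $x_M$ times a signal coefficient that tends to 1 as $t_M\to0$.

**The limiting output.** For $\eta\ge0$ and an independent Brownian motion $W$, let
$$\xi_t=Y+\frac{1+\eta}{2}\int_t^1s_u(\xi_u)\,\mathrm du+\sqrt\eta\,W_{1-t},\qquad 0<t\le1.\tag{3}$$
The Fokker–Planck equation gives $\xi_t\sim p_t$. Since $\mathbb E\|s_t(\xi_t)\|^2\le r/t$, the limit $\xi_0\sim p$ exists almost surely and in $L^2$. We write $\xi^\eta$ when the parameter needs to be shown.

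Define $\widehat X^\eta$ by taking $\xi_0$ as its observed block and drawing the other block from the law of $X_0^{\mathsf c}$ given $X_0^{\mathsf s}=\xi_0$. Then $\widehat X^\eta$ has the prior law. For $\eta=1$, equation (3) is the reverse SDE, so $\widehat X^1$ is a posterior sample.

**Proposition 1.** *Fix $\eta_0=\eta\ge0$. Suppose that $\eta_1\to\infty$ and $\eta_1\delta\to0$ as $\delta\to0$. For every continuous $G$ of at most quadratic growth,*
$$\lim_{t_M\to0}\lim_{\delta\to0}\mathbb E[G(\widehat X_{t_M})\mid Y]=\mathbb E[G(\widehat X^\eta)\mid Y]\quad\text{in }L^2.$$

This includes the choices of $\eta_1$ made by Jiao et al., with the same order of limits. The proof is in Appendix B.4.

**Performance measures.** Let $F$ be a Lipschitz statistic, possibly vector-valued, and put $m_\eta=\mathbb E[F(\widehat X^\eta)\mid Y]$. Thus $m_1$ is the posterior mean of $F(X_0)$. Define
$$R^\star=\mathbb E\|F(X_0)-m_1\|^2,\qquad R(\eta)=\mathbb E\|F(\widehat X^\eta)-F(X_0)\|^2.$$
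Assuming $R^\star>0$, define the normalized bias and spread by
$$\mathsf{bias}(\eta)^2=\frac{\mathbb E\|m_\eta-m_1\|^2}{R^\star},\qquad \mathsf{sd}(\eta)^2=\frac{\mathbb E\|F(\widehat X^\eta)-m_\eta\|^2}{R^\star}.$$
By Proposition 1, these quantities are the limits of their counterparts for the discrete algorithm. The choice $F(x)=x$ gives the usual mean squared error.

## 3 Main results

### 3.1 Motivation: stochasticity as a clock speed

Equation (3) combines the deterministic probability flow with Langevin dynamics run at speed $\eta$. In coordinates that move with the flow, conditional expectations solve
$$\dot\psi=-\eta\,\mathcal A_t\psi,\tag{4}$$
where the operators $\mathcal A_t$ are self-adjoint, nonnegative and independent of $\eta$. This evolution remains contractive for complex $\eta$ with positive real part, which constrains the risk curve.

The operators $\mathcal A_t$ come from an isotropic heat flow, so further constraints might be expected. We show that there are none, by imitating (4) for an arbitrary sequence of rank-one matrices in the plane.

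### 3.2 Construction: a prior with one missing pixel

The building block is the density
$$q(x)\propto e^{x^2/(2\lambda)}\,\mathbb 1\{|x|\le\ell\},\tag{5}$$
with $\lambda$ slightly above 1 and $\ell$ large. Up to time 1, noise rarely obscures the sign of a sample from $q$. Nearly all of the loss occurs in a window just before time 1, whose position is controlled by $\lambda$. Moreover, the posterior mean of the sign is almost constant along the probability flow.

Choose densities $q_1,\dots,q_n$ of this form with consecutive windows. Let $\theta_j$ be the Bayes risk of the sign under $q_j$ at time 1. For vectors $b_j\in\mathbb R^2$ and a large $N$, set
$$S(x)=\sum_{j=1}^n\frac{b_j}{\sqrt{N\theta_j}}\sum_{l=1}^N\operatorname{sign}(x_{jl}),\qquad p(x)\propto e^{-\|S(x)\|^2/2}\prod_{j,l}q_j(x_{jl}).\tag{6}$$
The statistic $S$ then behaves like a standard Gaussian vector that receives noise in direction $b_j$ during window $j$. The missing pixel records one coordinate of $S$.

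### 3.3 Theoretical results: exact risk and calibration

For a probability measure $\nu$ on $[0,1]$, define
$$\varrho_\nu(\eta)=1+\int_0^1k_w(\eta)\,\nu(\mathrm dw),\qquad k_w(\eta)=\frac{\eta}{1-w+w\eta^2}.$$

**Theorem 1.**

*(i) For every prior and every $F$, there is a probability measure $\nu$ such that $R(\eta)/R^\star=\varrho_\nu(\eta)$ for all $\eta>0$.*

*(ii) Fix a probability measure $\nu$ on $[0,1]$, a number $c\ge1$, and $\gamma\in(0,1)$. There is an $r_0$ with the following property. Whenever $r_0\le\operatorname{rank}(A)<d$ and $\sigma>0$, some compactly supported prior density satisfies, for $F(x)=x$,*
$$\sup_{\gamma\le\eta\le1/\gamma}\Big|\frac{R(\eta)}{R^\star}-\varrho_\nu(\eta)\Big|\le\gamma,\qquad \Big|\frac{R(0)}{R^\star}-c\Big|\le\gamma.$$

Each $k_w(\eta)$ is a weighted harmonic mean of $\eta$ and $1/\eta$. The point masses at $w=0$ and $w=1$ therefore give the extremes.

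**Corollary 1.** *For every $\eta>0$,*
$$1+\min\{\eta,1/\eta\}\le \frac{R(\eta)}{R^\star}\le1+\max\{\eta,1/\eta\}.$$
*Neither bound can be improved, even for inpainting with one missing pixel.*

Thus $\eta_0=1$ is the unique minimax choice. For $0<w<1$, the function $k_w$ is a multiple of a translated hyperbolic secant in the variable $\log\eta$. Mixing widely separated translates shows that a risk curve can have arbitrarily many local minima.

The next theorem gives the best possible extension of posterior consistency to $\eta_0\neq1$, measured by bias and spread.

**Theorem 2.** *Fix $\eta>0$. For every prior and every $F$, the pair $(b,s)=(\mathsf{bias}(\eta),\mathsf{sd}(\eta))$ lies in the half-disc*
$$b\ge0,\qquad b^2\le(s-\sqrt\eta)(1/\sqrt\eta-s).\tag{7}$$
*Conversely, every point of (7) is approximated arbitrarily well with $F(x)=x$, for every $A$ of sufficiently large rank with a nontrivial kernel.*

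In particular, $\mathsf{bias}(\eta)\le|1-\eta|/(2\sqrt\eta)$, and $\mathsf{sd}(\eta)^2$ lies between $\eta$ and $1/\eta$. The average of infinitely many runs has worst-case risk ratio exactly $(1+\eta)^2/(4\eta)$.

Observed directions obey a stronger bound when $\eta<1$.

**Theorem 3.** *Let $F(x)=x^{\mathsf s}$. For every prior and every $\eta\ge0$,*
$$R(\eta)\le\max\{2,1+\eta\}\,R^\star.$$
*The constant is optimal for every $\eta$ and every rank.*

For $A=I$, this says that deterministic DDIM denoising never has a larger mean squared error than posterior sampling. More generally, lowering $\eta_0$ from 1 cannot hurt along observed directions. By Theorem 1, any benefit along unobserved directions depends on the prior.

Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix C.

## 4 Discussion

These results determine how far the consistency theorem for equal singular values extends in $\eta_0$, in terms of risk, bias and spread. They concern exact scores and vanishing steps, so they do not directly describe a 100-step run with a learned model.

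The rank $r_0$ in our examples is very large, and we have not quantified it. The missing pixel is given a large range so that it dominates the total error; this is unnecessary if error is measured on that pixel alone. It remains open which risk curves occur in a fixed dimension, or when $A$ has no kernel.

## A Proof of Theorems 1 and 2

For a bounded measurable $f:\mathbb R^r\to\mathbb R$, define
$$\mathcal K_f(\eta,\eta')=\mathbb E f(X_0^{\mathsf s})^2-\mathbb E\Big[\mathbb E[f(\xi_0^\eta)\mid Y]\;\mathbb E[f(\xi_0^{\eta'})\mid Y]\Big].$$
For the statistic $F$, put $\mathcal K(\eta,\eta')=\mathbb E\|F(X_0)\|^2-\mathbb E\langle m_\eta,m_{\eta'}\rangle$. The output has the prior law and is independent of $X_0$ given $Y$. Hence
$$R^\star=\mathcal K(1,1),\qquad R^\star\mathsf{sd}^2=\mathcal K(\eta,\eta),\qquad R(\eta)=2\mathcal K(1,\eta)=R^\star(1+\mathsf{sd}^2+\mathsf{bias}^2).\tag{8}$$
Let $f_1,f_2,\dots$ be the components of $\mathbb E[F(X_0)\mid X_0^{\mathsf s}=\cdot\,]$. Then
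$$\mathcal K=\mathbb E\operatorname{tr}\operatorname{Cov}\big(F(X_0)\mid X_0^{\mathsf s}\big)+\sum_k\mathcal K_{f_k}.\tag{9}$$

**Step 1: establish the constraints.** The following lemma is proved in Appendix B.1.

**Lemma 1.** *For every bounded $f$, there is a finite measure $\nu$ on $[0,1]$ such that, for all $\eta>0$,*
$$2\mathcal K_f(1,\eta)-\mathcal K_f(1,1)=\int k_w(\eta)\,\nu(\mathrm dw),\tag{10}$$
$$2\mathcal K_f(1,\eta)\le(\sqrt\eta+1/\sqrt\eta)\sqrt{\mathcal K_f(1,1)\,\mathcal K_f(\eta,\eta)}.\tag{11}$$

Both properties also hold for a nonnegative constant kernel, with $\nu$ a multiple of the arcsine law. Both are preserved under sums, the second by Cauchy–Schwarz. By (9), they hold for $\mathcal K$.

Setting $\eta=1$ in (10) shows that the measure has mass $R^\star$. With (8), this proves Theorem 1(i). Inequality (11) becomes $1+s^2+b^2\le(\sqrt\eta+1/\sqrt\eta)s$, which is (7).

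**Step 2: realize a family of kernels.** The next lemma, proved in Appendix B.3, is the core of the construction.

**Lemma 2.** *Let $a_1,\dots,a_n$ be nonzero vectors spanning $\mathbb R^2$, let $e_2=(0,1)^\top$, and put*
$$U_\eta=e^{-\eta a_na_n^\top}\cdots e^{-\eta a_1a_1^\top}.$$
*For all $\gamma,L>0$, there are an integer $r_0$, a compactly supported density $p$ on $\mathbb R^{r_0}$ and a bounded $f$ such that*
$$\big|\mathcal K_f(\eta,\eta')-1+\langle U_\eta e_2,U_{\eta'}e_2\rangle\big|\le\gamma\qquad\text{for all }\eta,\eta'\in[0,L].$$

Take $T>0$ and a nonzero real $g\in L^2(0,T)$. Define
$$g_\eta(u)=g(u)+(1-\eta)\int_0^ue^{-\eta(u-v)}g(v)\,\mathrm dv.$$
We claim that, with $F(x)=x$, the function
$$\frac{2\mathcal K(\eta,\eta')}{R^\star}\quad\text{can be made arbitrarily close to}\quad\frac{(\eta+\eta')\langle g_\eta,g_{\eta'}\rangle}{\|g\|^2},\tag{12}$$
uniformly on $[0,L]^2$, for any $L\ge1$.

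Set $\phi(u)=g(u)+\int_0^ug$. Direct substitution shows that $g_\eta$ is the solution of
$$g_\eta(u)+\eta\int_0^ug_\eta=\phi(u).$$
This solution depends continuously on $\phi\in L^2$, uniformly for $\eta\le L$. We may therefore assume that $\phi$ is a nonconstant step function.

For small $\kappa>0$, let $a(u)=(1,\kappa\phi(u))^\top$, and solve $\dot z_\eta=-\eta aa^\top z_\eta$ with $z_\eta(0)=e_2$. Then $z_\eta(T)=U_\eta e_2$, where $a_j$ is the value of $a$ on the $j$th interval times the square root of that interval's length. These vectors span $\mathbb R^2$.

The scalar $y_\eta=a^\top z_\eta$ satisfies
$$y_\eta(u)=\kappa\phi(u)-\eta\int_0^u\big(1+\kappa^2\phi(u)\phi(v)\big)y_\eta(v)\,\mathrm dv.$$
By Grönwall's inequality, $y_\eta/\kappa\to g_\eta$ uniformly as $\kappa\to0$. Differentiating $\langle z_\eta,z_{\eta'}\rangle$ now gives
$$1-\langle U_\eta e_2,U_{\eta'}e_2\rangle=(\eta+\eta')\int_0^Ty_\eta y_{\eta'}=\kappa^2(\eta+\eta')\langle g_\eta,g_{\eta'}\rangle+o(\kappa^2).$$
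Fix a small $\kappa$ and apply Lemma 2 with an error much smaller than $\kappa^2$. This proves (12) with $2\mathcal K_f/\mathcal K_f(1,1)$ on the left.

Now suppose that $r_0\le r<d$. Draw the first $r_0$ observed coordinates, denoted by $X$, from $p$. Draw all other coordinates independently and uniformly from $[-1,1]$, and add $\Lambda f(X)$ to the first unobserved one. This defines a compactly supported density.

The dynamics (3) factorize over independent blocks, so $\mathcal K_f$ is unchanged. By (9), $\mathcal K=\Lambda^2\mathcal K_f+O(d+\mathbb E\|X\|^2)$. Taking $\Lambda$ large proves (12).

**Step 3: realize every risk curve.** Take a real $g\in C_c^\infty(\mathbb R)$, translated so that its support lies in some $(0,T)$. Let $\hat g$ be its unitary Fourier transform. For $\eta>0$, the transform of $g_\eta$ on the whole line is $\hat g(\omega)(1+i\omega)/(\eta+i\omega)$. By Plancherel's theorem,
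$$(1+\eta)\langle g,g_\eta\rangle=\int\frac{(1+\eta)(\eta+\omega^2)}{\eta^2+\omega^2}|\hat g|^2\,\mathrm d\omega=\int\big(1+k_{1/(1+\omega^2)}(\eta)\big)|\hat g|^2\,\mathrm d\omega.$$
At $\eta=0$, direct integration gives $\langle g,g_0\rangle=\|g\|^2+\frac12(\int g)^2$.

Every $\nu$ is a weak limit of images of even probability densities $\rho$ under $\omega\mapsto1/(1+\omega^2)$. The functions $w\mapsto k_w(\eta)$, for $\gamma\le\eta\le1/\gamma$, are uniformly bounded and equicontinuous. The corresponding curves therefore converge uniformly on that range.

The inverse Fourier transform of $\sqrt\rho$ is real and has norm 1. Approximate it in $L^2$ by $g\in C_c^\infty$. Adding a low, wide bump gives $\int g=\sqrt{2(c-1)}$ at arbitrarily small cost in $L^2$. Applying (12) with $\eta'=1$ proves Theorem 1(ii).

**Step 4: realize every point of the half-disc.** For $\eta=1$, the region is the single point $(0,1)$. Otherwise it suffices to treat $(b,s)$ satisfying the second inequality of (7) strictly. There are then linearly independent $\mathbf g,\mathbf g'\in\mathbb R^2$ with
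$$\|\mathbf g\|^2=1,\qquad \eta\|\mathbf g'\|^2=s^2,\qquad(1+\eta)\langle\mathbf g,\mathbf g'\rangle=1+s^2+b^2.$$
Put $\mathbf h=(\mathbf g'-\mathbf g)/(1-\eta)$ and $\mathbf d=(\mathbf g-\eta\mathbf g')/(1-\eta)$. Then
$$\mathbf g=\mathbf d+\eta\mathbf h,\qquad\mathbf g'=\mathbf d+\mathbf h,\qquad\langle\mathbf d,\mathbf h\rangle=b^2/(1-\eta)^2.$$
In particular, the cosine of the angle between $\mathbf d$ and $\mathbf h$ lies in $[0,1)$.

We next find $h\in C^1[0,T]$ with $h(0)=0$ such that $(\dot h,h)$ has the same Gram matrix as $(\mathbf d,\mathbf h)$. The cosine between $\dot h$ and $h$ is 0 for $h(u)=u(T-u)$. For $h(u)=e^u-1$, it tends to 1 as $T\to\infty$. Convex combinations attain all intermediate values. Rescaling the height and the time axis then sets the two norms.

Take $g=\dot h+\eta h$, so that $g_\eta=\dot h+h$. The pair $(g,g_\eta)$ has the Gram matrix of $(\mathbf g,\mathbf g')$. By (8) and (12), the point $(b,s)$ is approximated. ∎

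## B Proof of auxiliary lemmas and facts

### B.1 Proof of Lemma 1

Properties (10) and (11) pass to pointwise limits of kernels. For (10), this follows from weak compactness of measures of bounded mass on $[0,1]$. The kernel $\mathcal K_f$ is continuous in $f\in L^2(p)$, so we may assume $f\in C_c^\infty$. Since $\xi_\epsilon\to\xi_0$, it then suffices to treat
$$\mathcal K^\epsilon(\eta,\eta')=\int f^2p_\epsilon-\int v_1^\eta v_1^{\eta'}p_1,\qquad v_t^\eta(x)=\mathbb E[f(\xi_\epsilon^\eta)\mid\xi_t^\eta=x],$$
for a fixed $\epsilon\in(0,1)$.

Let $\Phi_t$ solve $\dot\Phi_t=-\frac12s_t(\Phi_t)$ with $\Phi_1=\mathrm{id}$. It transports $p_1$ to $p_t$ and is uniformly bi-Lipschitz for $t\in[\epsilon,1]$. Let $H=L^2(p_1;\mathbb C)$, and let $V$ be the closure of $C_c^\infty$ in the $H^1(p_1)$ norm. Define $\mathcal A_t:V\to V^*$ by the Hermitian form
$$\mathcal E_t(\psi,\psi')=\frac12\int\nabla(\psi\circ\Phi_t^{-1})\cdot\overline{\nabla(\psi'\circ\Phi_t^{-1})}\,p_t.$$
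On the diagonal, this form is uniformly comparable to $\int\|\nabla\psi\|^2p_1$.

We use Lions' theorem (Lions and Magenes, 1972, Chapter 3). Suppose that operators $\mathcal B_t:V\to V^*$ are measurable and uniformly bounded, and that $\operatorname{Re}\langle\mathcal B_t\psi,\psi\rangle+\|\psi\|_H^2\ge c\|\psi\|_V^2$ for some $c>0$. Then
$$\psi\mapsto(\dot\psi+\mathcal B_t\psi,\ \psi(\epsilon))$$
is an isomorphism from $L^2(V)\cap H^1(V^*)\subset C(H)$ onto $L^2(V^*)\times H$.

This applies to $\mathcal B_t=z\mathcal A_t$ whenever $\operatorname{Re}z>0$. The isomorphism is affine in $z$, so its inverse is holomorphic in $z$. The same is then true of the solution of
$$\dot\psi^z=-z\mathcal A_t\psi^z,\qquad\psi^z(\epsilon)=\psi_*:=f\circ\Phi_\epsilon.$$
The product rule gives
$$\|\psi_*\|^2-\langle\psi^z(1),\psi^{z'}(1)\rangle=(z+\bar z')\int_\epsilon^1\mathcal E_t(\psi^z,\psi^{z'})\,\mathrm dt.\tag{13}$$

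For real $\eta>0$, the function $v^\eta$ has bounded spatial derivatives and solves Kolmogorov's equation $\partial_tv=\frac\eta2\Delta v+\frac{1+\eta}2s_t\cdot\nabla v$. Hence
$$\partial_t(v_t^\eta\circ\Phi_t)=\tfrac\eta2(\Delta v_t^\eta+s_t\cdot\nabla v_t^\eta)\circ\Phi_t.$$
Integration by parts and uniqueness give $\psi^\eta(t)=v_t^\eta\circ\Phi_t$. For real parameters, the left side of (13) is therefore $\mathcal K^\epsilon$. Cauchy–Schwarz on the right side proves (11).

Next, consider the harmonic function
$$D(z)=\|\psi_*\|^2-2\operatorname{Re}\langle\psi^z(1),\psi^1(1)\rangle+\|\psi^1(1)\|^2.$$
It equals $\|\psi_*\|^2-\|\psi^z(1)\|^2+\|\psi^z(1)-\psi^1(1)\|^2$, which is nonnegative by (13). On the positive axis, $D(\eta)=2\mathcal K^\epsilon(1,\eta)-\mathcal K^\epsilon(1,1)$.

Map the right half-plane onto the unit disc by $z\mapsto(z-1)/(z+1)$. By Herglotz's theorem, a nonnegative harmonic function on the disc is the Poisson integral of a finite measure. At $x=(\eta-1)/(\eta+1)$, the Poisson kernel is
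$$\frac{1-x^2}{1-2x\cos\alpha+x^2}=k_{\sin^2(\alpha/2)}(\eta).$$
This proves (10). ∎

### B.2 Properties of the building block

For $q$ as in (5), let $q_t=q*\mathcal N(0,t)$. Let $\chi_t(x)$ be the posterior mean of the sign given the value $x$ at time $t$. Define
$$\mathcal L\chi_t=\chi_t''+(\log q_t)'\chi_t',\qquad\mathcal D(t)=\int(\chi_t')^2q_t,\qquad\theta=\int_0^1\mathcal D.$$
Both $q_t$ and $\chi_tq_t$ solve the heat equation. Consequently,
$$\partial_t\chi_t=\tfrac12\chi_t''+(\log q_t)'\chi_t',\qquad\int(1-\chi_t^2)q_t=\int_0^t\mathcal D.\tag{14}$$

**Lemma 3.** *For every $\zeta\in(0,1/4)$ and $\tau\in[0,1)$, there are $\lambda$, $\ell$ and $\tau'\in(\tau,1)$ such that:*

- *(a) $0<\theta\le\zeta$;*
- *(b) $\int_\tau^{\tau'}\mathcal D\ge(1-2\zeta)\theta$;*
- *(c) $\int_0^1\|\mathcal L\chi_t\|_{L^2(q_t)}\,\mathrm dt\le\zeta\sqrt\theta$;*
- *(d) $\int_0^1\|(\chi_t')^2\|_{L^4(q_t)}\,\mathrm dt<\infty$.*

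*Proof.* Properties (b)–(d) do not change when $q$ is multiplied by a constant. We therefore work first with the unnormalized $q=e^{x^2/(2\lambda)}\mathbb 1_{[-\ell,\ell]}$. Fix $\lambda\in(1,2]$ and put
$$k^2=\frac{\lambda}{t(\lambda-t)},\qquad y=kx,\qquad\ell_t=\ell\sqrt{\frac{\lambda-t}{t\lambda}}.$$
For large $\ell$, we have $\ell_t\ge1$ for all $t\le1$. Let $\varphi$ be the standard normal density. Completing the square gives
$$q_t(x)\,\mathrm dx=\sqrt t\,e^{ty^2/(2\lambda)}P(y)\,\mathrm dy,\qquad P(y)=\int_{-\ell_t}^{\ell_t}\varphi(z-y)\,\mathrm dz.$$
Moreover, $\chi_t(x)=M(y):=\mathbb E\operatorname{sign}(z)$, where $z$ has law $\mathcal N(y,1)$ conditioned on $|z|\le\ell_t$. Thus
$$\chi_t'=kM',\qquad\mathcal L\chi_t=k^2\big[M''+(ty/\lambda+P'/P)M'\big].$$

*Bounds uniform in $\ell$.* By symmetry, take $y\ge0$, and let $\pi_-=\mathbb P(z<0)$. A unit-variance Gaussian conditioned on an interval has variance at most 1. Since $\partial_y\mathbb Ez=\operatorname{Var}z$, we have $0\le\mathbb Ez\le y$, and hence $|P'/P|=|\mathbb Ez-y|\le y$. Comparison with a half-normal variable gives $\mathbb E[z^2\mid z<0]\le1$. The identities
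$$M'=-2\mathbb E[\mathbb 1_{z<0}(z-\mathbb Ez)],\qquad M''=-2\mathbb E[(\mathbb 1_{z<0}-\pi_-)(z-\mathbb Ez)^2]$$
then yield
$$|\chi_t'|\le Ck(1+y)\pi_-,\qquad|\mathcal L\chi_t|\le Ck^2(1+y)^2\pi_-.$$

We have $\pi_-P\le e^{-y^2/2}$. Comparing the mass of $\{z<0\}$ with that of $[1/2,1]$ gives $\pi_-\le Ce^{-y/2}$. Therefore $\pi_-^2Pe^{ty^2/(2\lambda)}\le Ce^{-y/2}$.

In the variable $y$, the integrands of $\int(\chi_t')^2q_t$, $\int(\mathcal L\chi_t)^2q_t$ and $\int(\chi_t')^8q_t$ are thus at most $C_\lambda(1+|y|)^8e^{-|y|/2}$ times $t^{-1/2}$, $t^{-3/2}$ and $t^{-7/2}$, respectively. The last bound proves (d), since $t^{-7/8}$ is integrable. The first two justify dominated convergence in $y$ and $t$ below.

*The limit $\ell\to\infty$.* In this limit $P\to1$, $P'\to0$, $M'\to2\varphi$ and $M''\to-2y\varphi$. Hence $\mathcal L\chi_t\to-2y\varphi(y)/t$; the factor $(\lambda-t)^{-1}$ has cancelled. Gaussian integration gives
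$$\mathcal D(t)\to\frac{\lambda}{\sqrt t\,(\lambda-t)}\cdot\frac{2}{\sqrt{\pi(1-t/(2\lambda))}},\qquad\lim_{\ell\to\infty}\int(\mathcal L\chi_t)^2q_t\le2t^{-3/2}.$$
The second factor in the limit of $\mathcal D$ lies in $[1,2]$. It follows that
$$\lim\theta\ge\log\frac{\lambda}{\lambda-1},\qquad\lim\int_0^\tau\mathcal D\le\frac4{1-\tau},\qquad\lim\int_0^1\|\mathcal L\chi_t\|_{L^2(q_t)}\,\mathrm dt\le6.$$

Choose $\lambda$ close to 1, and then $\ell$ large. This gives (c) and $\int_0^\tau\mathcal D\le\zeta\theta$. Choosing $\tau'$ close to 1 gives (b). Finally, normalization divides $\theta$ by the total mass of $q$. That mass diverges with $\ell$, so (a) also holds for large $\ell$. ∎

### B.3 Proof of Lemma 2

**Step 1: choose the parameters.** Put $J_0=I$ and
$$J_j=J_{j-1}e^{a_ja_j^\top},\qquad b_j=\frac{\sqrt{e^{2\|a_j\|^2}-1}}{\|a_j\|}\,J_{j-1}a_j.$$
Then $J_jJ_j^\top=I+\sum_{l\le j}b_lb_l^\top$. The $b_j$ span $\mathbb R^2$. Indeed, if $j$ is the first index with $a_j$ not parallel to $a_1$, then $J_{j-1}$ is invertible and preserves the line through $a_1$. Hence $b_j$ is not parallel to $b_1$.

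Fix a small $\zeta$. Apply Lemma 3 repeatedly to obtain $0=\tau_0<\dots<\tau_n<1$ and densities $q_j$ whose windows in (b) are $[\tau_{j-1},\tau_j]$. Define $S$ and $p$ by (6), with $r_0=nN$, and take $f=e_2^\top S$. Set
$$\Gamma_t=\sum_j\frac{b_jb_j^\top}{\theta_j}\int_0^t\mathcal D_j,\qquad\Omega=\sum_j\frac{b_jb_j^\top}{\theta_j}.$$
We let $N\to\infty$ first and $\zeta\to0$ afterwards. Constants in $O(\zeta)$ depend only on $a_1,\dots,a_n$ and $L$. Other constants may also depend on the $q_j$, but never on $N$, $t$ or $\eta\in[0,L]$.

Let $Q$ be the product measure in (6), and let $Q_t$ be its noised version. Write $\Psi(v)=e^{-\|v\|^2/2}$. Under $Q$, the statistic $S$ is centered with covariance $\Omega$, so Jensen's inequality gives $\mathbb E_Q\Psi(S)\ge e^{-\operatorname{tr}\Omega/2}$. Hence
$$p_t\le CQ_t,\qquad\mathbb E_pe^{4\|S\|}\le C.\tag{15}$$

Index the coordinates by $i=(j,l)$, and put $\beta_i=b_j/\sqrt{N\theta_j}$. Write $\chi_i$ for the function $\chi_t$ of $q_j$, evaluated at $x_i$. Define
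$$\bar S_t(x)=\sum_i\beta_i\chi_i,\qquad\Xi_t(x)=\sum_i\beta_i\mathcal L\chi_i.$$
For the rest of this proof, $X_t$ denotes the noised observed block.

**Step 2: apply the central limit theorem.** Under $Q$, the pair $(S,\bar S_1)$ converges in law, with its second moments, to a centered Gaussian pair. By (14), both $\operatorname{Cov}(\bar S_1)$ and $\operatorname{Cov}(S,\bar S_1)$ equal $\Omega-\Gamma_1$. In the limit, therefore,
$$\bar S_1=(I-\Gamma_1\Omega^{-1})S+\mathcal N(0,\ \Gamma_1-\Gamma_1\Omega^{-1}\Gamma_1),$$
with independent summands.

Reweighting by the bounded continuous function $\Psi(S)$ replaces the limiting covariance of $S$ by $(I+\Omega^{-1})^{-1}$. It leaves the conditional law given $S$ unchanged. Lemma 3(a) gives $\Omega^{-1}=O(\zeta)$. Thus, under $p$,
$$\lim_N\mathbb E\,SS^\top=I+O(\zeta),\qquad\lim_N\mathbb E\,\bar S_1(Y)\bar S_1(Y)^\top=J_nJ_n^\top+O(\zeta).\tag{16}$$

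The same argument applies to $(S,\Xi_t)$, which is centered under $Q$ because $\int(\mathcal L\chi_t)q_t=0$. Since $(I+\Omega^{-1})^{-1}\preceq\Omega$, reweighting cannot increase the limiting second moment of $\Xi_t$. Therefore
$$\lim_N\|\Xi_t\|_{L^2(p_t)}\le\sum_j\|b_j\|\,\theta_j^{-1/2}\,\|\mathcal L\chi_t^{(j)}\|_{L^2(q_{j,t})}.$$
By (15), a constant multiple of the right side bounds $\|\Xi_t\|_{L^2(p_t)}$ for every $N$. Dominated convergence and Lemma 3(c) give
$$\lim_N\int_0^1\|\Xi_t\|_{L^2(p_t)}\,\mathrm dt=O(\zeta).\tag{17}$$

**Step 3: compute the effect of the reweighting on the score.** We have $p_t\propto Q_tH_t$, where $H_t(x)=\mathbb E_Q[\Psi(S)\mid X_t=x]$. Under this conditional law, the signs $\varsigma_i$ of the coordinates are independent with means $\chi_i$. Thus $H_t$ is multilinear in the $\chi_i$. Put $d_i=\partial\log H_t/\partial\chi_i$.

For $\|\beta_i\|\le1/4$, Taylor's formula gives
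$$\frac{\varsigma_i}2\big(\Psi(S)-\Psi(S-2\varsigma_i\beta_i)\big)=\Psi(S)\Big(-\beta_i^\top S+O\big(\|\beta_i\|^2e^{\|S\|}\big)\Big).$$
The conditional expectation of the left side under $Q$ is $\partial H_t/\partial\chi_i$. Dividing by $H_t$ yields
$$d_i=-\beta_i^\top\widetilde S_t+O(\|\beta_i\|^2\Theta_t),\qquad\widetilde S_t=\mathbb E_p[S\mid X_t],\quad\Theta_t=\mathbb E_p[e^{\|S\|}\mid X_t].$$
Here $\|\widetilde S_t\|\le\Theta_t$, and $\|\Theta_t\|_{L^4(p_t)}\le C$ by (15).

Independence of the signs also gives
$$\mathbb E_Q[(\varsigma_i-\chi_i)\Psi(S)\mid X_t]=(1-\chi_i^2)\,\partial H_t/\partial\chi_i,$$
so $\widetilde S_t-\bar S_t=\sum_i\beta_i(1-\chi_i^2)d_i$. Introduce the matrices
$$G_t=\sum_i\beta_i\beta_i^\top(\chi_i')^2,\qquad C_t=\sum_i\beta_i\beta_i^\top(1-\chi_i^2).$$
Substituting the expansion of $d_i$, we obtain
$$\sum_i\beta_i(\chi_i')^2d_i=-G_t\widetilde S_t+O(N^{-1/2}\Theta_t\operatorname{tr}G_t),\qquad\bar S_t=(I+C_t)\widetilde S_t+O(N^{-1/2}\Theta_t).$$
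Put $M_t=\dot\Gamma_t(I+\Gamma_t)^{-1}$. Eliminating $\widetilde S_t$ gives
$$\sum_i\beta_i(\chi_i')^2d_i=-M_t\bar S_t+\rho_t,\tag{18}$$
where
$$\|\rho_t\|\le C\Theta_t\Big[\|G_t-\dot\Gamma_t\|+N^{-1/2}\operatorname{tr}G_t+\|\dot\Gamma_t\|\big(\|C_t-\Gamma_t\|+N^{-1/2}\big)\Big].$$

Under $Q_t$, the matrices $G_t$ and $C_t$ are averages of $N$ i.i.d. terms. Their means are $\dot\Gamma_t$ and $\Gamma_t$, by (14). The law of large numbers and (15) show that the bracket tends to zero in $L^4(p_t)$. By Lemma 3(d), its $L^4$ norm is dominated by an integrable function of $t$. Hölder's inequality gives
$$\lim_N\int_0^1\|\rho_t\|_{L^2(p_t)}\,\mathrm dt=0.\tag{19}$$

**Step 4: solve for the conditional mean.** Let $c(t)=\mathbb E[\bar S_t(\xi_t)\mid Y]$, so that $c(1)=\bar S_1(Y)$. The coordinates of $\xi_0$ are almost surely nonzero. Hence $\bar S_t(\xi_t)\to S(\xi_0)$ boundedly as $t\to0$, and $c(0)=\mathbb E[S(\xi_0)\mid Y]$.

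The $i$th component of $s_t$ is $\partial_i\log Q_t+\chi_i'd_i$. By Itô's formula and (14), the drift of $\bar S_t(\xi_t)$, as $t$ decreases, is
$$\frac{\eta-1}2\,\Xi_t+\frac{1+\eta}2\sum_i\beta_i(\chi_i')^2d_i.$$
Take conditional expectations given $Y$. Since $\xi_t\sim p_t$, equations (17)–(19) yield
$$\dot c=\frac{1+\eta}2M_tc+\mathrm{err}_t,\qquad\limsup_N\ \sup_{\eta\le L}\int_0^1\|\mathrm{err}_t\|_{L^2}\,\mathrm dt=O(\zeta).\tag{20}$$

Replace each probability density $\mathcal D_j/\theta_j$ by its normalized restriction to $[\tau_{j-1},\tau_j]$. Denote the resulting matrices by $\Gamma_t^\circ$ and $M_t^\circ$. By Lemma 3(b), each density changes by at most $4\zeta$ in $L^1$. Hence
$$\int_0^1\|M_t-M_t^\circ\|\,\mathrm dt=O(\zeta),\qquad\int_0^1\big(\|M_t\|+\|M_t^\circ\|\big)\,\mathrm dt\le2\sum_j\|b_j\|^2.$$
By Grönwall's inequality, for large $N$ we may replace (20) by $\dot c=\frac{1+\eta}2M_t^\circ c$, keeping the value at $t=1$. This changes $c(0)$ by $O(\zeta)$ in $L^2$.

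The new equation can be solved explicitly. On window $j$, write $I+\Gamma_t^\circ=JJ^\top$ with $J=J_{j-1}e^{ua_ja_j^\top}$, where $u$ increases from 0 to 1. Then
$$\frac{\mathrm dc}{\mathrm du}=(1+\eta)Ja_ja_j^\top J^{-1}c,\qquad\text{so}\qquad\frac{\mathrm d}{\mathrm du}(J^{-1}c)=\eta\,a_ja_j^\top(J^{-1}c).$$
Integrating backward through the windows gives
$$\mathbb E[S(\xi_0^\eta)\mid Y]=U_\eta^\top J_n^{-1}\bar S_1(Y)+O(\zeta)\quad\text{in }L^2.$$
By (16), both $S$ and $J_n^{-1}\bar S_1(Y)$ have second-moment matrix $I+O(\zeta)$ for large $N$. Therefore
$$\mathcal K_f(\eta,\eta')=1-\langle U_\eta e_2,U_{\eta'}e_2\rangle+O(\zeta),$$
uniformly on $[0,L]^2$. Taking $\zeta$ small completes the proof. ∎

### B.4 Proof of Proposition 1

We use the block-averaging method of Khasminskii (1968). Fix $t_M=\epsilon$ and condition on $Y=y$. Besides the bounds in Section 2, we use $\|\partial_t\mu_t(x)\|\le C(1+\|x\|)$ for $t\ge\epsilon$, and the same bound for $\bar\mu_t$.

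**Moments.** In the unobserved block, $z_i=x_i^{\mathsf c}/\sqrt{t_i}$ obeys
$$z_{i+1}=c_iz_i+(1-c_ie^{-\delta_i})\mu_{t_i}^{\mathsf c}(x_i)/\sqrt{t_{i+1}}+\sqrt{1-c_i^2}\,Z_i^{\mathsf c}.$$
For $\eta_1\ge1$ we have $c_i\le e^{-\delta_i}$, so $1-c_ie^{-\delta_i}\le2(1-c_i)$. By induction, $z_i$ is a Gaussian of bounded variance plus a uniformly bounded term.

We start the analysis at the last index with $t_i>1$, where $x_i^{\mathsf s}=y+O(\sqrt\delta)Z$. From that index on, $\|x_i\|_{L^4}\le C(1+\|y\|)$.

**The frozen dynamics.** For fixed $t\in[\epsilon,2]$ and $x^{\mathsf s}$, consider
$$\mathrm dV_u=\big(\mu_t^{\mathsf c}(x^{\mathsf s},V_u)-V_u\big)\,\mathrm du+\sqrt{2t}\,\mathrm dB_u.$$
Its invariant law $\pi_{t,x^{\mathsf s}}$ is the law of $X_t^{\mathsf c}$ given $X_t^{\mathsf s}=x^{\mathsf s}$. Its drift $b$ is uniformly Lipschitz. It also satisfies $\langle b(v)-b(v'),v-v'\rangle\le-\|v-v'\|^2/2$ once $\|v-v'\|$ exceeds a fixed constant. Under these conditions, Eberle (2016) gives
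$$W_1\big(\operatorname{Law}(V_u\mid V_0),\pi_{t,x^{\mathsf s}}\big)\le Ce^{-cu}(1+\|V_0\|),\tag{21}$$
with constants independent of $t$ and $x^{\mathsf s}$.

Fix $K\ge1$. Divide the steps into consecutive blocks with $\eta_1\sum\delta_i\in[K,K+1]$, allowing a shorter final block. Within a block, $t$ and $x^{\mathsf s}$ change by $o(1)$ in $L^2$. The unobserved update is the Euler scheme for $V$ with steps $\eta_1\delta_i\to0$, up to these changes and factors $1+o(1)$ in its coefficients. The standard Grönwall estimate couples it to $V$, started at the block's initial state, with $L^2$ error $o(1)$ uniformly over blocks.

**Averaging.** Put $\Delta_i=\mu_{t_i}^{\mathsf s}(x_i)-\bar\mu_{t_i}(x_i^{\mathsf s})$. These terms are bounded, and $\int\mu_t^{\mathsf s}(x^{\mathsf s},v)\,\pi_{t,x^{\mathsf s}}(\mathrm dv)=\bar\mu_t(x^{\mathsf s})$.

By (21), the conditional mean of $\sum\delta_i\Delta_i$ over a full block, given its initial state, has $L^1$ norm at most $(C/K+o(1))\sum\delta_i$. The centered block sums are $O(\eta_1/K)$ martingale differences, each of size $O(K/\eta_1)$. Apply Doob's inequality, let $\delta\to0$, and then let $K\to\infty$. This gives
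$$\mathbb E\max_k\Big\|\sum_{i<k}\delta_i\Delta_i\Big\|\to0.$$

By Grönwall's inequality, we may replace $\mu^{\mathsf s}$ by $\bar\mu$ in the observed update. The result is a consistent Euler scheme for (3), so $x_M^{\mathsf s}$ converges in law to $\xi_\epsilon$.

Now apply the coupling and (21) to a stretch of steps ending at $M$ with $\eta_1\sum\delta_i\in[K,K+1]$, and again let $K\to\infty$. It follows that $x_M$ converges in law to $\xi_\epsilon$ paired with a draw from $\pi_{\epsilon,\xi_\epsilon}$. The fourth-moment bound gives convergence of the conditional expectations of $G$ for every $y$, and then in $L^2$.

**The limit $\epsilon\to0$.** Let $\alpha\to1$ be the signal coefficient at time $\epsilon$. Define
$$G_\epsilon(x)=\mathbb E[G(\alpha X_\epsilon)\mid X_\epsilon^{\mathsf s}=x],\qquad G_0(x)=\mathbb E[G(X_0)\mid X_0^{\mathsf s}=x].$$
It remains to show that $G_\epsilon(\xi_\epsilon)\to G_0(\xi_0)$ in $L^2$. Choose a bounded Lipschitz $h$ with $\|h-G_0\|_{L^2(p)}\le\gamma$. Then $(G_\epsilon-h)(X_\epsilon^{\mathsf s})$ is the conditional expectation of
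$$G(\alpha X_\epsilon)-G(X_0)+G_0(X_0^{\mathsf s})-h(X_\epsilon^{\mathsf s})$$
given $X_\epsilon^{\mathsf s}$. Hence $\|G_\epsilon-h\|_{L^2(p_\epsilon)}\le\gamma+o(1)$. Since $\xi_\epsilon\sim p_\epsilon$ and $h(\xi_\epsilon)\to h(\xi_0)$, the limiting $L^2$ error is at most $2\gamma$. Let $\gamma\to0$. ∎

## C Proof of Theorem 3

For $\eta\ge1$, the bound follows from Theorem 1(i). Suppose that $0\le\eta\le1$.

We have $m_1=\bar\mu_1(Y)$ and $\mathbb E\|X_0^{\mathsf s}\|^2=\mathbb E\langle X_0^{\mathsf s},Y\rangle=\mathbb E\langle\bar\mu_1(Y),Y\rangle$. Equations (8) and (3) give
$$R(\eta)=2\,\mathbb E\langle\bar\mu_1(Y),Y-\xi_0\rangle=-(1+\eta)\int_0^1\mathbb E\langle\bar\mu_1(\xi_1),s_t(\xi_t)\rangle\,\mathrm dt.$$
Put $h_t(x)=\mathbb E[\bar\mu_1(\xi_1)\mid\xi_t=x]$. Integrating by parts against $p_t$ yields
$$R(\eta)=(1+\eta)\int_0^1\mathbb E\operatorname{div}h_t(\xi_t)\,\mathrm dt.\tag{22}$$

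A diffusion with drift $b$, noise covariance $\eta I$ and marginals $p_t$ has a time reversal with drift $-b+\eta s_t$ (Haussmann and Pardoux, 1986). For $\eta=0$ this is immediate. Thus, in increasing time,
$$\mathrm d\xi_u=\frac{\eta-1}2s_u(\xi_u)\,\mathrm du+\sqrt\eta\,\mathrm d\overline W_u.$$
The Jacobian $K_u$ of this flow, started at time $t$, solves $\dot K_u=\frac{\eta-1}2\nabla s_u(\xi_u)K_u$. Tweedie's formula gives $\nabla s_u\succeq-I/u$. Since $\eta\le1$, it follows that
$$\|K_1\|_{\mathrm{op}}\le t^{-(1-\eta)/2}.$$
In particular, $h_t$ is bounded and Lipschitz, which justifies the integration by parts.

The matrix $\nabla\bar\mu_1$ is the posterior covariance. It is positive semidefinite and has expected trace $R^\star$. Consequently,
$$\mathbb E\operatorname{div}h_t(\xi_t)=\mathbb E\operatorname{tr}\big(\nabla\bar\mu_1(\xi_1)K_1\big)\le t^{-(1-\eta)/2}R^\star.$$
Since $\int_0^1t^{-(1-\eta)/2}\,\mathrm dt=2/(1+\eta)$, equation (22) gives $R(\eta)\le2R^\star$.

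For optimality, let $p$ be the dilation by $a$ of a centered, compactly supported density with finite Fisher information.

- As $a\to0$, we have $\|m_1\|_{L^2}=o(a)$ and $\|m_\eta\|_{L^2}=O(a)$. By (8), $R(\eta)/R^\star\to2$.
- As $a\to\infty$, the Fisher information of $p_t$ is $O(a^{-2})$, uniformly in $t$. The drift in (3) then vanishes in $L^2$. Hence $R(\eta)\to(1+\eta)r$ and $R^\star=R(1)/2\to r$. ∎
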